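\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\crefname{assumption}{assumption}{assumptions}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\unc}{\mathrm{unc}}
\newcommand{\Gen}{\mathtt{Gen}}
\newcommand{\Score}{\mathtt{Score}}
\newcommand{\nCall}{\mathtt{nCall}}

\title{Lossless Prompt Caching via Response Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

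\begin{document}
\maketitle

\begin{abstract}
Prompt caching reduces the number of calls to a large language model (LLM) by answering new prompts with stored responses. Caches based on embedding similarity pay for these savings with false hits. In this paper, we study \emph{lossless} caching: on every fixed stream of $T$ prompts, each answer must have exactly the distribution that the LLM assigns to its prompt. Our benchmark $\OPT$ is the smallest expected number of distinct responses with which this can be done when all $T$ distributions are known in advance. We consider online caches of unlimited size that can ask the LLM to continue a prefix, which counts as a call, and can read next-token probabilities along stored responses, which is counted separately. For prompts that are i.i.d.\ or arrive in random order, we construct a lossless cache whose expected number of calls is within a factor $O(\log^4 T)$ of $\OPT$. This holds for every LLM, whatever its vocabulary size and response length. In random order, a factor $(1-o(1))\ln T$ is necessary. In worst-case order, the best factor that does not depend on the response length is $\sqrt{T}$ up to a logarithm, where the lower bound uses exponentially long responses.
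\end{abstract}

\section{Introduction}
\label{sec:intro}

Large language models (LLMs) write their responses token by token, and this sequential decoding accounts for much of the time spent in serving them. When many users ask related questions, one would like to decode a few responses and use each of them many times. Prompt caches do this by storing earlier responses and returning one of them when a new prompt looks similar enough to an old one~\citep{bang2023,zhu2023}.

\citet{zhu2024} point out that the relevant notion is whether two prompts \emph{can be answered by the same response}, which differs from semantic similarity. They assign a probability to this event, learn it through the cosine similarity of fine-tuned embeddings, and evaluate the resulting cache by its correct hits minus its false hits. Their stated goal is to save inference cost without degrading the model. Better embeddings make false hits rarer but do not remove them, which leaves a basic question open: \emph{how many LLM calls can a cache save if no degradation at all is allowed?}

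The question has a precise meaning because an LLM is randomized. A prompt $q$ defines a distribution $p_q$ over responses, and we call a cache \emph{lossless} if its answer to $q$ has exactly this distribution. Every measure of the quality of an individual answer then has the same expectation with and without the cache. Under this constraint, the largest probability with which two prompts can be answered by the same response is $1-\TV(p_q,p_{q'})$, where $\TV$ is total variation distance. For a whole stream, the corresponding quantity is the least expected number of distinct answers, which we denote by $\OPT$.

Looking at pairs can greatly understate the possible savings. Suppose that responses are strings in $\{0,1\}^T$, and that prompt $t$ produces a uniform string whose $t$-th bit is $1$. Any two prompts can share a response only half of the time. Decoding all prompts with a common random seed produces about $T/2$ distinct responses. Yet $\OPT\le 2$, since every prompt can be served losslessly by either a uniform string or its complement. This solution uses full knowledge of the distributions. An actual cache receives the prompts one at a time, and sees only a tiny part of an exponentially large response space.

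In this paper, we show that such a cache can come close to $\OPT$. We use the same access to the model as speculative decoding: the cache may ask the LLM to continue a prefix, and may \emph{score} a stored response under a new prompt, which is one parallel forward pass. Only the first operation counts as a call. Our main result (\Cref{thm:main}) is a cache of unlimited size that is lossless on every fixed stream and, if the prompts are i.i.d.\ or in random order, makes at most
\[
O\big(\log^4(1/\epsilon)\big)\cdot \E[\OPT]+\epsilon T
\]
calls in expectation, for any chosen $\epsilon\in(0,1/2]$. Taking $\epsilon=1/T$ gives a competitive ratio of $O(\log^4T)$. No realizability or smoothness assumption is needed. The benchmark is also a lower bound on the number of calls plus the sum of the total variation errors of any \emph{lossy} cache, including a threshold cache with the best possible embedding (\Cref{lem:benchmark}).

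We also show that a logarithmic factor is unavoidable, and that the order of arrival matters. \Cref{tab:results} summarizes the results. Finally, any fixed embedding can be used to route prompts to separate copies of our cache. The embedding then affects the number of calls and scoring passes, but not the distribution of any answer (\Cref{cor:embedding}).

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Access to the LLM & Order & Upper bound & Lower bound\\
\midrule
Calls and scoring & random & $O(\log^4T)$ & $(1-o(1))\ln T$\\
Calls and scoring & worst case & $O(\sqrt{T\log T})$ & $\Omega(\sqrt T)$\\
Full distribution on arrival & either & $1+\ln T$ & $(1-o(1))\ln T$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios of online lossless caches, uniformly over vocabularies and response lengths (\Cref{thm:main,thm:any,thm:log,thm:sqrt}). The lower bound in the second row uses exponentially long responses. In the third row, the cost is the number of distinct answers.}
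\label{tab:results}
\end{table}

Our cache decodes a pool of responses from the mixture of the earlier prompts. Along each response, it tracks the posterior probability of each prompt, and it splits off further continuations when the largest posterior sets a new record. This reaches regions that are rare under the mixture but needed by some prompts. Since a posterior is at most one, the total amount of splitting along a response is logarithmic, however long the response is. A new prompt reweights the pool, and a stopped martingale turns the weights into an exact sample.

\subsection{Related works}

\paragraph{Prompt caching.} \citet{bang2023} builds a semantic cache for LLMs, and \citet{zhu2023} analyze caching policies given an oracle for hits. \citet{zhu2024} learn that oracle from labeled pairs. Later work controls the rate of false hits~\citep{schroeder2025}, and studies which entries to keep when approximate matches are accepted~\citep{atalar2026,biton2026}. These methods do not preserve the response distribution.

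\paragraph{Speculative decoding.} Speculative decoding verifies a draft in parallel and corrects it so that the output is exact~\citep{leviathan2023,chen2023}. It has been extended to several drafts~\citep{sun2023}, to joint verification of a block~\citep{sun2024}, and to drafts retrieved from stored text~\citep{he2024}. We take our access model from this literature. Our concern is which drafts to generate for a stream of different prompts, so that entire responses are accepted. We know of no earlier guarantee against $\OPT$ in this model.

\paragraph{Couplings.} Coupling many distributions through shared randomness is classical~\citep{kleinberg2002,li2018,angel2019}. It has been applied to LLMs token by token~\citep{daliri2024}, and coupled responses have been used to share evaluation costs between models~\citep{zhang2026}. The upper bound in the third row of \Cref{tab:results} is a short calculation for a standard coupling, which takes a minimum over all possible responses. Our lower bound on $\OPT$ is the sum of \citet{shtarkov1987}, whose relation to couplings is studied by \citet{makur2024}.

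\paragraph{Splitting.} Our pool is a form of multilevel splitting, a standard tool for simulating rare events~\citep{kahn1951,glasserman1999}. Exact sampling from particle systems is studied by \citet{lee2014}. In our setting one particle system must serve many targets that are not yet known, with a size independent of the number of decoding steps.

\section{Preliminaries}
\label{sec:prelim}

Let $\R$ be a finite set of nonempty token strings, none of which is a prefix of another. These are the possible responses. Their prefixes form a tree with root $\emptyset$ and leaves $\R$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u \prec v$ if it is a proper prefix. An LLM specifies, for every prompt $q$ and internal node $u$, a next-token distribution $p_q(v\mid u)$ on the children $v$ of $u$. We write $p_q(\cdot\mid u)$ for the law of the response obtained by continuing from $u$, and $p_q=p_q(\cdot\mid\emptyset)$. For a stream $q_1,\dots,q_T$, let $p_t=p_{q_t}$. The horizon $T\geq2$ is known to the cache.

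\begin{assumption}[Access]
\label{assump:access}
The cache has unlimited size. It interacts with the LLM through two operations, which it may apply to any prompt $q$ that has already arrived.
\begin{itemize}
\item A \emph{call} $\Gen(q,u)$ returns a fresh sample from $p_q(\cdot\mid u)$.
\item A \emph{scoring pass} $\Score(q,r)$, where $r$ was returned by an earlier call, gives the next-token distributions of $q$ at all proper prefixes of $r$.
\end{itemize}
The cache must answer $q_t$ before seeing $q_{t+1}$, and its answer $Y_t$ must have been returned by some call. The total number of calls is denoted by $\nCall$.
\end{assumption}

\begin{definition}[Lossless cache]
A cache is lossless if $Y_t\sim p_t$ for every LLM, every fixed stream, and every $t$.
\end{definition}

This is a requirement on each answer separately. Answers to different prompts will be dependent, and prompts chosen in reaction to earlier answers are outside the definition.

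\begin{definition}[Offline optimum and Shtarkov sum]
For a fixed stream, let
\[
\OPT=\min\ \E\,\big|\{Y_1,\dots,Y_T\}\big|,
\qquad
S=\sum_{r\in\R}\max_{t\le T}p_t(r),
\]
where the minimum is over all joint distributions with $Y_t\sim p_t$ for every $t$.
\end{definition}

\begin{lemma}
\label{lem:benchmark}
We have $1\le S\le\OPT\le T$. Moreover, any random responses $Y_1',\dots,Y_T'$, with laws $p_1',\dots,p_T'$, satisfy
\[
\OPT\le \E\,\big|\{Y'_1,\dots,Y'_T\}\big|+\sum_{t=1}^T\TV(p_t,p_t').
\]
\end{lemma}

The proof is in \Cref{app:benchmark}. We state the guarantees for our caches in terms of $S$, so they also hold with $\OPT$ in its place. The main bound on the number of calls uses the following assumption, which covers i.i.d.\ prompts and any fixed collection of prompts in uniformly random order.

\begin{assumption}[Exchangeability]
\label{assump:exch}
The stream is independent of the randomness of the cache and of the calls, and its law is invariant under permutations.
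\end{assumption}

\begin{remark}
Continuing from a prefix is essential. Let $p_t$ put mass $1-1/T$ on a common response and mass $1/T$ on a private response $r_t$, so that $\OPT\le2$. If all calls start at $\emptyset$, then $r_t$ is generated with probability at most $1/T$ times the expected number of calls on $q_t$. A lossless cache of this kind therefore needs at least $T$ calls in expectation.
\end{remark}

\paragraph{Additional notations.} For a measure $p$ on $\R$ and a node $u$, let $p(u)=\sum_{r\succeq u}p(r)$. An \emph{antichain} is a set $B$ of nodes none of which is a prefix of another, and $p(B)=\sum_{u\in B}p(u)$. All constants hidden in $O(\cdot)$ are absolute.

\section{Algorithms and Theoretical Results}
\label{sec:theory}

We describe the cache in \Cref{sec:alg}. We then analyze exchangeable streams in \Cref{sec:exch} and arbitrary streams in \Cref{sec:any}.

\subsection{Algorithms for lossless caching}
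\label{sec:alg}

\paragraph{Building a pool.} Fix prompts $q_1,\dots,q_n$ and let $\bar p=\sum_{s\le n}p_s$. Let $h$ be a positive function on the nodes with $\bar p(u)>0$ that is nondecreasing along every path from the root. For such a node $u$ and such a child $v$ of $u$, define
\begin{equation}
\label{eq:beta}
\nu(u)=h(u)\bar p(u),
\qquad
\beta(v)=\frac{\bar p(v)}{\bar p(u)}\left(\frac{h(v)}{h(u)}-1\right).
\end{equation}
Set $\nu=\beta=0$ where $\bar p=0$. In our applications $h(v)$ is determined by the values $p_s(z)$ for $s\le n$ and $z\preceq v$. Hence the scoring passes in \Cref{alg:pool} reveal every quantity that it uses.

\begin{algorithm}[htbp]
\caption{Building a pool by response splitting}
\label{alg:pool}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Prompts $q_1,\dots,q_n$, function $h$, integer $N$.
\STATE Put $N$ copies of the root in a queue.
\WHILE{the queue is not empty}
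\STATE Remove a node $z$, and choose $s\le n$ with probability $p_s(z)/\bar p(z)$.
\STATE Store $r\gets\Gen(q_s,z)$, and run $\Score(q_i,r)$ for all $i\le n$.
\FOR{each $u$ with $z\preceq u\prec r$ and each child $v$ of $u$ with $\beta(v)>0$}
\STATE Toss $\lceil\beta(v)\rceil$ coins of bias $\beta(v)/\lceil\beta(v)\rceil$. Add a copy of $v$ to the queue for each head.
\ENDFOR
\ENDWHILE
\STATE \textbf{Output:} The stored responses, their starting nodes, and the record of the tosses.
\end{algorithmic}
\end{algorithm}

We say that a call places a \emph{particle} at every node on the path from $z$ to $r$. After averaging over $s$, this path has transition probabilities $\bar p(v)/\bar p(u)$. The pool is therefore a branching process with $N$ particles at the root. Each particle at an internal node $u$ makes several independent \emph{draws}. One draw places a particle at a child chosen with probability $\bar p(v)/\bar p(u)$, and each coin toss is a further draw. If $\pi_\xi(v)$ denotes the probability that draw $\xi$ places a particle at $v$, then \eqref{eq:beta} gives
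\begin{equation}
\label{eq:mean}
\sum_{\xi}\pi_\xi(v)=\frac{\bar p(v)}{\bar p(u)}+\beta(v)=\frac{\nu(v)}{\nu(u)},
\end{equation}
where the sum is over the draws of one particle at $u$. Thus the expected number of particles at $u$ is $\kappa\nu(u)$, where $\kappa=N/\nu(\emptyset)$.

\paragraph{Replaying a pool.} Let $q$ be a new prompt, and write $p=p_q$. A node $u$ is \emph{covered} if $p(z)\le4\nu(z)$ for all $z\preceq u$. Let $\unc(p)$ be the probability under $p$ of the responses that are not covered. A particle at a covered node $u$ has weight
\[
w(u)=\frac{p(u)}{\kappa\nu(u)}\le\frac4\kappa,
\]
and we put $w(u)=0$ if $\nu(u)=0$. We will always have $\nu(\emptyset)\ge1$, so the root is covered.

These are importance weights. Normalizing them would introduce a bias, while rejection sampling needs a sure bound on their sum. We obtain such a bound by reading the draws one at a time and stopping if the total weight moves too far. \Cref{alg:replay} maintains a list of three kinds of items, each of which carries a measure on $\R$:
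\begin{itemize}
\item a \emph{particle} at a covered node $u$ carries $w(u)\,p(\cdot\mid u)$;
\item an \emph{unread draw} $\xi$ carries $\sum_{v\text{ covered}}\pi_\xi(v)\,w(v)\,p(\cdot\mid v)$;
\item an \emph{exit} at $u$ carries $w(u)\sum_{v}p(v\mid u)\,p(\cdot\mid v)$, summed over the uncovered children $v$ of $u$.
\end{itemize}
The sum of these measures has the form $\hat p=\sum_v c(v)\,p(\cdot\mid v)$, with total mass $Z=\sum_vc(v)$. Every node in this sum is a prefix of a stored response or a child of such a prefix. So one parallel round of scoring under $q$ suffices to run the replay.

\begin{algorithm}[htbp]
\caption{Replaying a pool for a new prompt}
\label{alg:replay}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A prompt $q$ and a pool.
\STATE Run $\Score(q,r)$ for every $r$ in the pool. Start the list with the $N$ root particles.
\WHILE{$Z\in[1/2,3/2]$ and the list contains an unread draw or a particle at an internal node}
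\STATE Remove the oldest such item.
\IF{it is a particle at $u$}
\STATE Append all its draws, unread, and an exit at $u$.
\ELSE
\STATE Read the draw. If it placed a particle at a covered node, append that particle.
\ENDIF
\ENDWHILE
\STATE \textbf{Output:} The coefficients $c$ and their sum $Z$. The replay \emph{fails} if $Z\notin[1/2,3/2]$.
\end{algorithmic}
\end{algorithm}

\paragraph{Serving a prompt.} Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $J$ be the first index with $U_J<1/4$. A \emph{stack} consists of $U_1,\dots,U_J$ and $J$ independent pools with the same parameters. Note that $\E J=4$. \Cref{alg:serve} performs rejection sampling along the stack. All prompts use the same $U_j$, which is why four pools suffice on average.

\begin{algorithm}[htbp]
\caption{Serving a prompt from a stack}
\label{alg:serve}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A prompt $q$ and a stack.
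\FOR{$j=1,\dots,J$}
\STATE Replay pool $j$ for $q$, obtaining $c$ and $Z$.
\IF{$U_j<Z/2$}
\STATE Choose a node $v$ with probability $c(v)/Z$.
\STATE \textbf{return} $v$ if it is a response in the pool, and $\Gen(q,v)$ otherwise.
\ENDIF
\ENDFOR
\STATE \textbf{return} $\Gen(q,\emptyset)$.
\end{algorithmic}
\end{algorithm}

\paragraph{The cache.} It remains to choose $h$. Given $\delta\in(0,1)$, we take the running maximum of the posterior probabilities,
\begin{equation}
\label{eq:h}
h(u)=\max\left\{\delta,\ \max_{z\preceq u}\ \max_{s\le n}\frac{p_s(z)}{\bar p(z)}\right\}.
\end{equation}
\Cref{alg:main} rebuilds its stack whenever the number of prompts seen has doubled.

\begin{algorithm}[htbp]
\caption{Lossless prompt caching}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Horizon $T$, parameter $\delta\in(0,1)$.
\STATE $D\gets1+\ln(1/\delta)$, \ $K\gets640D^2$, \ $n\gets\lceil\delta T\rceil$.
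\STATE Answer each of the first $n$ prompts by a call from the root.
\WHILE{$n<T$}
\STATE Build a fresh stack from $q_1,\dots,q_n$, with $h$ as in \eqref{eq:h} and $N=\lceil K\nu(\emptyset)\rceil$.
\STATE Answer $q_{n+1},\dots,q_{\min\{2n,T\}}$ by \Cref{alg:serve}, and set $n\gets2n$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee for exchangeable streams}
\label{sec:exch}

\begin{theorem}[Calls made by \Cref{alg:main}]
\label{thm:main}
There is an absolute constant $c_0\in(0,1)$ such that the following holds under \Cref{assump:access}. For every $\epsilon\in(0,1/2]$, \Cref{alg:main} with $\delta=c_0\epsilon^2$ is lossless. If \Cref{assump:exch} also holds, then
\[
\E[\nCall]\le O\big(\log^4(1/\epsilon)\big)\cdot\E[S]+\epsilon T,
\]
and the expected number of scoring passes, divided by $T$, is at most $O(\log^3(1/\epsilon))\cdot\E[S]+\epsilon T$. In particular, $\epsilon=1/T$ gives $\E[\nCall]\le O(\log^4T)\cdot\E[\OPT]$.
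\end{theorem}

\begin{remark}
The count includes all calls made to build pools. As in speculative decoding, the resource saved is sequential generation. The total arithmetic can increase, since each prompt is scored against whole pools. An embedding can limit this work, as the next result shows.
\end{remark}

\begin{corollary}[Routing by an embedding]
\label{cor:embedding}
Fix any partition of the prompts into buckets, for example by the nearest of several centers in cosine similarity. Run a separate copy of \Cref{alg:main} in each bucket, with horizon $T$ and $\delta=c_0/T^2$. Under \Cref{assump:access}, the resulting cache is lossless. Let $T_b$ and $S_b$ be the length and the Shtarkov sum of the substream in bucket $b$. Under \Cref{assump:exch}, the cache uses $O(\log^4T)\,\E\sum_bS_b$ calls and $O(\log^3T)\,\E\sum_bT_bS_b$ scoring passes in expectation, where the sums are over nonempty buckets.
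\end{corollary}

For instance, suppose that there are $k$ buckets, and that any two response distributions in the same bucket have likelihood ratio bounded by a constant. Then $S_b=O(1)$. The cache uses $O(k\log^4T)$ calls in total, and $O(\log^3T)$ scoring passes per prompt on average.

\subsubsection{Proof of \Cref{thm:main}}

The proof rests on four lemmas, which are proved in \Cref{app:proofs}. The first shows that a replay is unbiased, is bounded, and rarely fails. Its failure probability depends on the range of $h$ but not on the depth of the tree.

\begin{lemma}
\label{lem:replay}
Suppose that $\nu(\emptyset)\ge1$, that $\kappa\ge K\ge8$, and that $h\le e^{D-1}h(\emptyset)$ for some $D\ge1$. Then, for every fixed prompt, the output of \Cref{alg:replay} satisfies $\E\hat p=p$ and $Z\le2$. The replay fails with probability at most $2e^{-K/(640D)}$.
\end{lemma}

The second lemma turns these properties into exactness.

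\begin{lemma}
\label{lem:serve}
Fix a prompt. Suppose that the replays of pools $1,2,\dots$ are i.i.d.\ and independent of the $U_j$, satisfy $\E\hat p=p$ and $Z\le2$, and fail with probability at most $f$. Then the answer of \Cref{alg:serve} has law $p$, and the algorithm makes a call with probability at most $\unc(p)+2f$.
\end{lemma}

The third lemma bounds the size of a pool. It is a form of Doob's maximal inequality for the largest posterior.

\begin{lemma}
\label{lem:size}
With $h$ as in \eqref{eq:h}, \Cref{alg:pool} makes at most $\kappa\,(\delta n+S\ln(1/\delta))$ calls in expectation.
\end{lemma}

The last lemma will bound $\unc(p)$. A response can become uncovered at any of its tokens, so a union bound would lose a factor of the response length. The lemma avoids this loss.

\begin{lemma}
\label{lem:leaders}
Let $p_1,\dots,p_k$ be distributions on $\R$, with $k\ge2$. Let $B_t$ be the set of minimal nodes $v$ at which $p_t(v)>4\max_{s\ne t}p_s(v)$. Then
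\[
\sum_{t=1}^kp_t(B_t)\le4\sum_{r\in\R}\max_{t\le k}p_t(r).
\]
\end{lemma}

\begin{proof}[Proof of \Cref{thm:main}]
Call an iteration of the loop in \Cref{alg:main} an epoch. Fix the stream, and consider the epoch that starts after $n$ prompts. The function $h$ and the integer $N$ depend only on the stream. By \eqref{eq:h},
\[
\nu(u)\ge\max_{s\le n}p_s(u)
\qquad\text{and}\qquad
\delta\le h\le1 .
\]
Hence $\nu(\emptyset)\ge1$, $K\le\kappa\le2K$, and $h\le e^{D-1}h(\emptyset)$. By \Cref{lem:replay}, each replay fails with probability at most $2e^{-D}\le\delta$. By \Cref{lem:serve}, each prompt $q_t$ of the epoch receives an answer with law $p_t$, and causes a call with probability at most $\unc(p_t)+2\delta$. The first $\lceil\delta T\rceil$ prompts are answered directly, so the cache is lossless.

Now let the stream be exchangeable. A response that is uncovered for $q_t$ has a prefix $v$ with $p_t(v)>4\nu(v)\ge4\max_{s\le n}p_s(v)$. Apply \Cref{lem:leaders} to $p_1,\dots,p_n,p_t$. The $n+1$ terms on its left side have equal expectations, and its right side is at most $4S$. Therefore
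\[
\E[\unc(p_t)]\le\frac{4\,\E[S]}{n+1}.
\]
The epoch has at most $n$ prompts, so these terms add up to at most $4\,\E[S]$. By \Cref{lem:size} and $\E J=4$, building the stack takes at most $8K(\delta n+D\,\E[S])$ calls in expectation.

There are at most $1+\log_2(1/\delta)\le2D$ epochs, and their values of $n$ sum to at most $2T$. Adding the initial calls, the calls that build stacks, and the calls made while serving, we obtain
\begin{align*}
\E[\nCall]
&\le(1+\delta T)+\big(16K\delta T+16KD^2\,\E[S]\big)+\big(8D\,\E[S]+2\delta T\big)\\
&=O\big(D^4\,\E[S]+D^2\delta T\big).
\end{align*}
Each response in the stack of an epoch is scored under at most $2n$ prompts. The expected number of scoring passes is thus at most
\[
4T\cdot8K(\delta T+D\,\E[S])=T\cdot O\big(D^3\,\E[S]+D^2\delta T\big).
\]
Finally, $D^2\delta=O(\sqrt\delta)=O(\sqrt{c_0}\,\epsilon)$. For a small enough absolute constant $c_0$, both terms $O(D^2\delta T)$ are at most $\epsilon T$, and $D=O(\log(1/\epsilon))$. The last claim follows from $1\le S\le\OPT$.
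\end{proof}

\begin{proof}[Proof of \Cref{cor:embedding}]
A fixed stream induces a fixed substream in every bucket, so the cache is lossless. Conditionally on the sequence of bucket labels, each substream of an exchangeable stream is exchangeable. Each copy starts with $n=1$, and we build a stack only when the first prompt of its epoch arrives. The values of $n$ in bucket $b$ then sum to at most $2T_b$. The proof above gives $O(D^4\,\E[S_b]+D^2\delta T_b)$ calls and $T_b\cdot O(D^3\,\E[S_b]+D^2\delta T_b)$ scoring passes, with conditional expectations. Now use $D=O(\log T)$, $D^2\delta T_b=O(1)$ and $S_b\ge1$, and sum over the nonempty buckets.
\end{proof}

\subsection{Guarantee for arbitrary streams}
\label{sec:any}

Without exchangeability, we use pools that do not split and that grow as the prompts arrive.

\begin{theorem}[Calls on an arbitrary stream]
\label{thm:any}
Under \Cref{assump:access}, for every $\epsilon\in(0,1/2]$ there is a lossless cache that satisfies, on every fixed stream,
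\[
\E[\nCall]\le O\left(\frac{\log(1/\epsilon)}{\epsilon}\right)\cdot S+\epsilon T .
\]
For $T\geq 9$, taking $\epsilon=\sqrt{(\ln T)/T}$ gives $\E[\nCall]\le O(\sqrt{T\log T})\cdot\OPT$.
\end{theorem}

The proof is in \Cref{app:any}.

\begin{remark}
Together with \Cref{lem:benchmark}, this identifies when lossless caching can remove almost all calls. On a sequence of streams, a lossless cache can make $o(T)$ calls in expectation if and only if $S=o(T)$. For the ``if'' direction, let $\epsilon$ tend to zero slowly enough.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

We construct two families of hard instances. The first shows the cost of not knowing future prompts. The second shows that \Cref{assump:exch} cannot be removed from \Cref{thm:main}.

\subsection{A hard instance for random order}

\begin{theorem}[The cost of being online]
\label{thm:log}
Suppose that the cache is told $p_t$ in full when $q_t$ arrives, and is charged only for its distinct answers.
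\begin{enumerate}
\item[(a)] Let $m\ge3$ and $T\ge em$ be integers. For every online lossless cache, there are an LLM and $T$ prompts with $\OPT\le m$ on which, in uniformly random order, the expected charge is at least $(m-2)\ln(T/(em))$.
\item[(b)] Some online lossless cache has expected charge at most $S\ln(eT/S)$ on every stream.
\end{enumerate}
\end{theorem}

Part (a) also bounds the number of calls under \Cref{assump:access}. Taking $m=\lceil\ln T\rceil$ shows that no competitive ratio below $(1-o(1))\ln T$ is possible.

\begin{proof}
(a) Let $\R$ consist of $Tm^T$ one-token responses, and let $\sigma$ be a uniformly random bijection from $\R$ to $\mathbb Z_m^T\times\{1,\dots,T\}$. Let $p_t$ be uniform on $\{r:\sigma(r)_t=0\}$. Offline, we can draw $(x,y)$ uniformly and answer prompt $t$ by $\sigma^{-1}(x-x_t\mathbf 1,y)$. This answer has law $p_t$, and at most $m$ distinct answers occur. Hence $\OPT\le m$.

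Fix the order of the prompts, which by symmetry we may take to be $1,\dots,T$. Condition on the first $t-1$ coordinates of $\sigma$ and on the earlier answers. These coordinates divide $\R$ into classes of a common size $M\ge mT$. The support of $p_t$ is a uniformly random $1/m$ fraction of each class, independently across classes. Examine the $k\le T$ distinct earlier answers one by one. Given that the previous ones lie outside the support, the next lies inside with probability at most $(M/m)/(M-T)\le1/(m-1)$. Thus a new answer is forced with probability at least $\theta^k$, where $\theta=1-1/(m-1)$.

It follows that the expected number of rounds that begin with exactly $k$ distinct answers is at most $\theta^{-k}$. Let $V$ be the final number of distinct answers. If $V\le x$, then all $T$ rounds begin with at most $x$ of them. By Markov's inequality,
\[
\P(V\le x)\le\frac1T\sum_{0\le k\le x}\theta^{-k}\le\frac mT\,e^{x/a},
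\qquad\text{where } a=\frac1{\ln(1/\theta)}\ge m-2 .
\]
Integrating $\P(V>x)$ over $0\le x\le a\ln(T/m)$ gives $\E V\ge a(\ln(T/m)-1)$. This holds for each order on average over $\sigma$. So it holds for some fixed $\sigma$ on average over the order.

(b) We use the standard exponential coupling \citep[see, e.g.,][]{li2018,angel2019}. Draw independent mean-one exponential variables $E_r$, and let $Y_t$ minimize $E_r/p_t(r)$ over the support of $p_t$. Then $Y_t\sim p_t$. If $p_t(r)>0$, then $\P(Y_t=r\mid E_r=x)=e^{x-x/p_t(r)}$. For $a\ge0$, split according to whether $E_r\le a\max_tp_t(r)$. This gives
\[
\P(Y_t=r\text{ for some }t)\le a\max_tp_t(r)+e^{-a}\sum_tp_t(r).
\]
Sum over $r$ and take $a=\ln(T/S)$.
\end{proof}

\subsection{A hard instance for worst-case order}

In the next construction, successive batches of prompts need responses that differ at earlier and earlier positions. The responses generated for one batch are then of little use for the next.

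\begin{theorem}[The cost of a worst-case order]
\label{thm:sqrt}
Let $T=n^2$ with $n\ge2$. There are a fixed stream and a random LLM, with $n$ tokens and responses of length $2^{O(n^3)}$, such that $\E[\OPT]\le2$ and every lossless cache satisfying \Cref{assump:access} has $\E[\nCall]>n/8$.
\end{theorem}

In particular, some LLM forces a competitive ratio of at least $\sqrt T/16$. Moreover, a guarantee of the form $A\cdot\OPT+\epsilon T$ with $\epsilon=1/(16n)$ requires $A\ge1/(512\epsilon)$. So \Cref{thm:any} is optimal up to its logarithm among bounds that do not involve the response length.

\begin{proof}
\emph{Construction.} Let $G=8n^52^{n^2}$, $L=G^n$, and $\R=\mathbb Z_n^L$. Put $I_0=\{1,\dots,L\}$. For $i=1,\dots,n$, divide $I_{i-1}$ into $G$ equal intervals, choose one uniformly as $I_i$, and let $\ell_i=\max I_i$. The interval $I_n$ is a single position. Let $\ell^\star=\ell_n-1$, so that $\{\ell^\star+1,\dots,\ell_i\}\subseteq I_i$ for every $i$. Mark each string of length $\ell^\star$ independently with probability $1/n$. A response is \emph{marked} if it begins with a marked string.

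The prompts are the pairs $(i,a)$ with $1\le i\le n$ and $a\in\mathbb Z_n$. They arrive in $n$ batches, in increasing order of $i$. Under prompt $(i,a)$ every next token is uniform, with one exception: if the first $\ell^\star$ tokens form a marked string, then the token at position $\ell_i$ is $a$.

\emph{Offline cost.} Draw a uniform response $x$. If it is unmarked, use it for all prompts. Otherwise, answer $(i,a)$ by adding $a-x_{\ell_i}$ to every token of $x$ after position $\ell^\star$. Each answer has the correct law, and the second case uses $n$ responses. That case has probability $1/n$ on average over the LLM, so $\E[\OPT]\le2$.

\emph{Online cost.} Suppose that $\E[\nCall]\le n/8$. Let $V_i^-$ and $V_i^+$ count the distinct tokens at position $\ell_i$ among the marked responses generated before batch $i$ and by the end of batch $i$, respectively. By losslessness, the answer to $(i,a)$ is marked and has token $a$ at position $\ell_i$ with probability $1/n$. Hence $\E V_i^+\ge1$.

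Let $H$ be the number of marked strings of length $\ell^\star$ that begin some generated response. A call or a scoring pass depends on the marks only through the mark of its own response. So each new prefix of length $\ell^\star$ is marked with conditional probability $1/n$, and $\E H\le\E[\nCall]/n\le1/8$.

Let $F_i$ be the event that two responses generated before batch $i$ first differ at a position in $I_i$. Outside $F_i$, any two such responses that agree up to position $\ell^\star$ also agree at position $\ell_i$. Therefore
\[
V_i^-\le H+n\,\mathbf 1_{F_i}.
\]

To bound $\P(F_i)$, implement each call using a fresh uniform string in $\mathbb Z_n^L$. Overwrite its beginning with the requested prefix, and then insert the forced token if the rule requires it. Condition on all these uniform strings, on the randomness of the cache, and on $I_1,\dots,I_{i-1}$. The interval $I_i$ is still uniform among $G$ choices. Everything the cache sees before batch $i$ is now determined by one bit per call, namely whether the response is marked. So there are at most $2^{n^2}$ possible histories before batch $i$ with at most $n^2$ calls. Together they contain at most $n^42^{n^2}$ positions of first difference. By Markov's inequality,
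\[
\P(F_i)\le\P(\nCall>n^2)+\frac{n^42^{n^2}}G\le\frac1{8n}+\frac1{8n}.
\]
Thus $\E V_i^-\le3/8$. Batch $i$ makes at least $V_i^+-V_i^-$ calls, which is at least $5/8$ in expectation. Summing over the batches gives $\E[\nCall]\ge5n/8$, a contradiction.
\end{proof}

\section{Conclusions}

We have shown that a prompt cache can reuse responses across different prompts without changing the distribution of any answer. With unlimited storage, prefix continuation and next-token scoring, it can do so on exchangeable streams with a number of calls within a polylogarithmic factor of the offline optimum. Our results are theoretical: the constants are large, and we have not measured $\OPT$ on real traffic. Open directions include closing the gap between $\log T$ and $\log^4T$, reducing the number of scoring passes, and deciding whether worst-case streams admit a ratio that is polylogarithmic in both $T$ and the response length.

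\newpage
\appendix

\section{Missing Proofs}
\label{app:proofs}

\subsection{Proof of \Cref{lem:benchmark}}
\label{app:benchmark}

\begin{proof}
Clearly $S\ge1$ and $\OPT\le T$. Under any joint distribution with the correct marginals, $r$ appears among the answers with probability at least $\max_tp_t(r)$. Summing over $r$ gives $S\le\OPT$. For the last claim, use maximal couplings to construct $Y_t\sim p_t$ with $\P(Y_t\ne Y_t')=\TV(p_t,p_t')$, on the same space as all the $Y_t'$. Each index with $Y_t\ne Y_t'$ adds at most one distinct response.
\end{proof}

\subsection{Proof of \Cref{lem:replay}}

\begin{proof}
\emph{Unbiasedness and boundedness.} Since $w(\emptyset)=1/N$, the initial list has total measure $p$. Consider a step that removes a particle at $u$. For each covered child $v$, \eqref{eq:mean} gives
\begin{equation}
\label{eq:conserve}
\sum_\xi\pi_\xi(v)\,w(v)=\frac{p(v)}{\kappa\nu(u)}=w(u)\,p(v\mid u).
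\end{equation}
If $\nu(v)=0$, then $p(v)=0$ because $v$ is covered, and all three expressions vanish. The exit accounts for the uncovered children. So this step leaves $\hat p$ unchanged.

Now consider a step that reads a draw $\xi$. Given the draws read so far, $\xi$ places a particle at $v$ with probability $\pi_\xi(v)$. The expected measure added is therefore exactly the measure removed. Hence $\hat p$ evolves as a martingale. The number of steps is bounded because the tree is finite, so optional stopping gives $\E\hat p=p$. A step increases $Z$ by at most $4/\kappa\le1/2$, and is taken only when $Z\le3/2$. Thus $Z\le2$.

\emph{An exponential moment.} Consider the replay without the stopping condition on $Z$, and multiply all masses by $\kappa/4$. A particle at a covered node $u$ now has mass
\[
x(u)=\frac{p(u)}{4\nu(u)}\in[0,1].
\]
Let $X_u$ be the final total mass produced by one such particle, including all exits. Fix $|\lambda|\le1/(10D)$, and put
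\[
d(u)=D-\ln\frac{h(u)}{h(\emptyset)}\in[1,D],
\qquad
\psi(u)=\lambda+10\lambda^2d(u).
\]
Then $|\psi(u)|\le2|\lambda|\le1/5$. We prove, by induction from the leaves, that
\begin{equation}
\label{eq:mgf}
\E e^{\lambda X_u}\le1+x(u)\psi(u).
\end{equation}
At a leaf, $X_u=x(u)$, and \eqref{eq:mgf} follows from $e^y\le1+y+y^2$ for $|y|\le1$.

Let $u$ be internal. Below, $v$ ranges over its covered children with $\bar p(v)>0$. Put
\[
a_v=\frac{\bar p(v)}{\bar p(u)}\,x(v),\qquad b_v=\beta(v)\,x(v).
\]
Let $g$ be the mass of the exit at $u$, and let $b=g+\sum_vb_v$. By \eqref{eq:conserve},
\begin{equation}
\label{eq:split}
\sum_v(a_v+b_v)+g=x(u)\le1 .
\end{equation}
By induction, a draw $\xi$ contributes a factor of at most $1+\sum_v\pi_\xi(v)x(v)\psi(v)$ to $\E e^{\lambda X_u}$. The draws are independent. Using $1+y\le e^y$ for the coin tosses, we get
\[
\E e^{\lambda X_u}\le(1+A)\,e^F,
\qquad
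A=\sum_va_v\psi(v),\qquad F=\lambda g+\sum_vb_v\psi(v).
\]
Here $|A|\le2|\lambda|\le1/5$ and $|F|\le2|\lambda|b$, with $b\le1$. Consequently,
\begin{equation}
\label{eq:cross}
(1+A)e^F\le1+A+F+AF+\tfrac65F^2\le1+A+F+10\lambda^2b .
\end{equation}
On the other hand, \eqref{eq:beta} gives
\[
b_v=(a_v+b_v)\left(1-\frac{h(u)}{h(v)}\right)\le(a_v+b_v)\ln\frac{h(v)}{h(u)}.
\]
Together with \eqref{eq:split} and $d(u)\ge1$, this yields
\[
x(u)\psi(u)-A-F
=10\lambda^2\left(g\,d(u)+\sum_v(a_v+b_v)\ln\frac{h(v)}{h(u)}\right)
\ge10\lambda^2b .
\]
Combining this with \eqref{eq:cross} proves \eqref{eq:mgf}.

\emph{The failure probability.} The final rescaled mass $X$ of the unstopped replay is a sum of $N$ independent copies of $X_\emptyset$. Since $Nx(\emptyset)=\kappa/4$, \eqref{eq:mgf} implies
\[
\E e^{\lambda(X-\kappa/4)}\le\exp\big(\tfrac52\lambda^2D\kappa\big).
\]
The rescaled mass is a martingale that starts at $\kappa/4$ and ends at $X$. The replay fails only if this martingale deviates from $\kappa/4$ by more than $\kappa/8$ at some step. Apply Doob's maximal inequality to its exponential, with $\lambda=\pm1/(40D)$. The failure probability is at most
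\[
2\exp\left(-\frac\kappa{320D}+\frac\kappa{640D}\right)\le2e^{-K/(640D)} . \qedhere
\]
\end{proof}

\subsection{Proof of \Cref{lem:serve}}

\begin{proof}
We may think of the pools as an infinite i.i.d.\ sequence, of which only the first $J$ are built. Let $\mathcal L$ be the law of the answer. Given the first replay, the algorithm accepts with probability $Z/2$ and then samples from $\hat p/Z$. Acceptance at the first pool therefore contributes $\E\hat p/2=p/2$ to $\mathcal L$, and rejection has probability $1/2$.

After a rejection there are two cases. If $U_1<1/4$, the algorithm makes a fresh call from the root, whose output has law $p$. Otherwise it continues with an independent copy of the whole procedure, whose output has law $\mathcal L$. Let $\gamma\le1/2$ be the probability of the second case. Then $\mathcal L=(1-\gamma)p+\gamma\mathcal L$, and hence $\mathcal L=p$.

Let $\mu$ be the probability of a call. Suppose that the first replay does not fail. Then $Z\ge1/2$, so $U_1<1/4$ implies acceptance. Also, the final list contains only exits and particles at leaves. The particles at leaves are stored responses, and the exits are supported on uncovered responses. So the conditional probability of a call at this stage is at most half the mass that $\hat p$ gives to uncovered responses. That mass has expectation $\unc(p)$. It follows that
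\[
\mu\le f+\tfrac12\unc(p)+\gamma\mu ,
\]
which gives $\mu\le\unc(p)+2f$.
\end{proof}

\subsection{Proof of \Cref{lem:size}}

\begin{proof}
Each call produces exactly one particle at a leaf, so the expected number of calls is $\kappa\sum_r\nu(r)$. For $y\in[\delta,1]$, let $C_y$ be the set of minimal nodes $z$ with $\max_{s\le n}p_s(z)>y\bar p(z)$. A response with $\bar p(r)>0$ satisfies $h(r)>y$ exactly when it extends a node of $C_y$. Since $C_y$ is an antichain,
\[
y\,\bar p(C_y)\le\sum_{z\in C_y}\max_{s\le n}p_s(z)
\le\sum_{z\in C_y}\sum_{r\succeq z}\max_{s\le n}p_s(r)\le S .
\]
Therefore
\[
\sum_r\nu(r)=\delta n+\int_\delta^1\bar p(C_y)\,dy\le\delta n+S\ln(1/\delta). \qedhere
\]
\end{proof}

\subsection{Proof of \Cref{lem:leaders}}

\begin{proof}
Along each path from the root we maintain a set of \emph{active} indices, which is initially empty. Each active index $t$ has a set $R_t$ of \emph{rivals}, which is fixed when $t$ becomes active. At a node $z$ we perform two steps.
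\begin{enumerate}
\item Remove every active $t$ for which $\sum_{s\in R_t}p_s(z)>p_t(z)$.
\item If $z\in B_t$ for some $t$, let $R_t$ be the current active set, and then make $t$ active.
\end{enumerate}
A node belongs to at most one $B_t$. Since $B_t$ is an antichain, $t$ becomes active at most once on a path. The state at $z$ depends only on the path up to $z$.

Suppose that the active set is nonempty after step 1, and let $j$ be its most recently activated member. Every other member was active when $j$ was activated, and hence belongs to $R_j$. Since $j$ has survived step 1,
\begin{equation}
\label{eq:active}
\sum_{s\text{ active}}p_s(z)\le2p_j(z).
\end{equation}
If step 2 activates $t$, then \eqref{eq:active} and the definition of $B_t$ give
\begin{equation}
\label{eq:rivals}
\sum_{s\in R_t}p_s(z)\le2\max_{s\ne t}p_s(z)<\tfrac12p_t(z).
\end{equation}
This also holds if $R_t$ is empty. In all cases, the set $A(z)$ of indices active after both steps satisfies
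\begin{equation}
\label{eq:total}
\sum_{s\in A(z)}p_s(z)\le2\max_sp_s(z).
\end{equation}

Now fix $t$ and $v\in B_t$, and let $R_t$ be the set of rivals chosen at $v$. The nodes below $v$ at which $t$ is removed form an antichain $C$. By the removal rule and \eqref{eq:rivals},
\[
p_t(C)\le\sum_{s\in R_t}p_s(C)\le\sum_{s\in R_t}p_s(v)\le\tfrac12p_t(v).
\]
So the leaves $r\succeq v$ with $t\in A(r)$ have $p_t$-mass at least $p_t(v)/2$. Summing over $v$ and $t$, and applying \eqref{eq:total} at the leaves, we conclude that
\[
\frac12\sum_tp_t(B_t)\le\sum_r\sum_{t\in A(r)}p_t(r)\le2\sum_r\max_tp_t(r). \qedhere
\]
\end{proof}

\subsection{Proof of \Cref{thm:any}}
\label{app:any}

\begin{proof}
\emph{The cache.} Set $\delta=\epsilon/12$, $K=640\ln(1/\delta)$, and $\alpha=\epsilon/(16K)$. Draw $U_1,\dots,U_J$ once, and start with $J$ empty pools. When $q_t$ arrives, add to each pool an independent $\mathrm{Poisson}(2K\alpha)$ number of responses from $\Gen(q_t,\emptyset)$. Score each stored response under every prompt seen so far.

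Write $\bar p_t=\sum_{s\le t}p_s$. At time $t$, each pool is a Poisson process on $\R$ with intensity $2K\alpha\bar p_t$. Given its size $N$, its responses in a uniformly random order are i.i.d.\ with law $\bar p_t/t$. In that order, it has the law of the output of \Cref{alg:pool} for $q_1,\dots,q_t$ and the constant function $h=\alpha$. Here $\nu=\alpha\bar p_t$ and $\beta=0$.

If $\alpha t<1$, answer $q_t$ by a call from the root. Otherwise use \Cref{alg:serve}, ordering each pool at random. For a pool with $N<K\alpha t$, skip the replay, output the single coefficient $c(\emptyset)=1$, and count this as a failure.

\emph{Losslessness.} A skipped replay has $\hat p=p$ and $Z=1$. Conditionally on any $N\ge K\alpha t$, \Cref{lem:replay} applies with $D=1$. So $\E\hat p=p$ and $Z\le2$ in all cases, and \Cref{lem:serve} shows that the answer has law $p_t$.

\emph{The number of calls.} For $\alpha t\ge1$, the Chernoff bound gives $\P(N<K\alpha t)\le e^{-K\alpha t/4}\le\delta$. The total failure probability is therefore at most $3\delta$. By \Cref{lem:serve}, serving $q_t$ causes a call with probability at most $\unc(p_t)+6\delta$.

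The minimal uncovered nodes form an antichain. Each such node $v$ satisfies $p_t(v)>4\alpha\bar p_t(v)$, and hence $p_t(v)\le2(p_t(v)-2\alpha\bar p_t(v))$. Summing over these nodes gives
\[
\unc(p_t)\le2\sum_r\big(p_t(r)-2\alpha\bar p_t(r)\big)_+ .
\]
For a fixed $r$, the summand is positive only when $\bar p_t(r)<\max_sp_s(r)/(2\alpha)$. These times form an initial segment of the stream, on which the values $p_t(r)$ sum to at most $\max_sp_s(r)/(2\alpha)$. Thus $\sum_t\unc(p_t)\le S/\alpha$.

Growing the pools takes $8K\alpha T$ calls in expectation, and fewer than $1/\alpha\le S/\alpha$ rounds have $\alpha t<1$. Altogether,
\[
\E[\nCall]\le8K\alpha T+\frac{2S}\alpha+6\delta T=\frac{32K}\epsilon\,S+\epsilon T . \qedhere
\]
\end{proof}

\end{document}
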